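# Lower Bounds and Algorithms for Self-Consistent Sampling in Mean-Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Without any isoperimetric assumption, Langevin Monte Carlo produces in polynomial time a sample whose law has small relative Fisher information. The mean-field analogue is a *self-consistent* sample, whose law has small Fisher information relative to its own proximal Gibbs distribution. Mean-field Langevin dynamics (MFLD) has this property at most times, and a description of such a law is easy to find. We ask whether an algorithm can output a sample whose unconditional law has it. We show that this takes $e^{\Omega(d)}$ gradient queries, even for a smooth convex functional and even to improve on the initialization by a constant factor. No fixed time average of exact MFLD achieves it before exponential time, which answers a question of Okamoto, Zhou and Suzuki. We then consider interactions $G(\int\phi\,\mathrm d\mu)$ with $k$ features that the algorithm can evaluate. For fixed $G$, the problem has polynomial query complexity if and only if $G$ is convex. The algorithm for convex $G$ is a replica exchange over mean fields, and its exponential dependence on $k$ is necessary.

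## 1 Introduction

Training a two-layer network in the mean-field regime leads to minimizing $\mathcal L(\mu)=F(\mu)+\mathrm{Ent}(\mu)$ over probability measures on $\mathbb R^d$. The Wasserstein gradient flow of $\mathcal L$ is the *mean-field Langevin dynamics* (MFLD)

$$\mathrm dX_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mu_t=\mathrm{Law}(X_t).$$

Let $\pi[\mu]\propto\exp(-\frac{\delta F(\mu)}{\delta\mu})$ be the proximal Gibbs distribution. The squared gradient norm of $\mathcal L$ is

$$\mathcal I(\mu)=\mathsf{FI}(\mu\,\|\,\pi[\mu]),$$

which measures the failure of the self-consistency equation $\mu=\pi[\mu]$. If $F$ is convex and the measures $\pi[\mu]$ satisfy a uniform log-Sobolev inequality (LSI), MFLD converges exponentially fast [NWS22, Chi22]. Otherwise the natural goal is to make $\mathcal I$ small.

For linear $F$, that is, for gradient Langevin dynamics (GLD), this goal is always tractable [BCE⁺22, ZS25, CW26]. The time average of $\mathcal I(\mu_t)$ is small, and $\mathcal I$ is convex, so the iterate at a uniformly random time is a valid sample.

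Okamoto, Zhou and Suzuki [OZS26] extended the first half of this argument to their parallel algorithm for MFLD. The second half does not carry over, because the reference measure moves with $\mu$. They left open whether the time-averaged law is nevertheless self-consistent. Time averaging is only one possible output rule, so we ask a more basic question:

*Without an LSI, can any efficient algorithm output a sample whose law is approximately self-consistent?*

The question has a direct meaning in parallel computation. Suppose that workers run an algorithm independently and pool the resulting neurons, as in the ensembles of [NLK⁺25]. The pooled population follows the unconditional output law. Each worker may have reached an approximately stationary state while the pool is far from stationary.

### 1.1 Our Contributions

Table 1 summarizes the results.

**Lower bounds.** With the gradient oracle of [OZS26], self-consistent sampling takes $e^{\Omega(d)}$ queries for a convex interaction of rank one (Theorem 3.1). The same construction defeats every fixed time average of exact MFLD up to time $e^{\Omega(d)}$, including the last iterate (Theorem 3.2). If the algorithm can also evaluate the features, rank $k$ still requires $e^{\Omega(k)}$ queries. For every nonconvex outer function $G$, the cost is $d^{\Omega(d)}$, even under a uniform LSI (Theorem 3.3).

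**A matching algorithm.** For convex $G$, we give a sampler whose cost is exponential in the rank alone (Theorem 4.1). It needs no isoperimetry. Consequently, a fixed $G$ is tractable exactly when it is convex (Corollary 4.2).

**Table 1:** Queries needed to make the stated quantity at most $\varepsilon^2$. Here $\rho$ is the output law, and "poly" is polynomial in $d$, $1/\varepsilon$ and the parameters of Assumption 2.1.

| Reference | Interaction | Access | Quantity | Queries |
|---|---|---|---|---|
| [BCE⁺22, CW26] | none | gradient | $\mathcal I(\rho)$ | poly |
| [OZS26, Theorem 3.7] | convex | exact laws | time average of $\mathcal I(\mu_t)$ | poly |
| Proposition 2.3 | arbitrary | gradient | $\mathcal I$ of a conditional law | poly |
| Theorem 3.1 | convex, rank 1 | gradient | $\mathcal I(\rho)$ | $e^{\Omega(d)}$ |
| Theorem 3.1 | convex, rank $k$ | both oracles | $\mathcal I(\rho)$ | $e^{\Omega(k)}$ |
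| Theorem 4.1 | convex, rank $k$ | feature | $\mathcal I(\rho)$ | $(14LD/\varepsilon)^{10k}\cdot$ poly |
| Theorem 3.3 | any nonconvex $G$ | both oracles | $\mathcal I(\rho)$ | $d^{\Omega(d)}$ |

### 1.2 Relation to Prior Work

**Prior work on Fisher information guarantees.** This notion of stationarity is due to [BCE⁺22]. For linear $F$, the polynomial upper bounds were improved in [CW26, CCRZ26], and the dependence on $\varepsilon$ nearly matches the lower bound of [CGLL23]. Exponential lower bounds for non-log-concave sampling hide the mass of the target and concern global metrics [GLR18]. We also use a hidden region. Hiding alone cannot give our result, because a metastable law is an acceptable answer.

**Prior work on MFLD.** The closest result is Theorem 3.7 of [OZS26]. Other recent analyses give local convergence rates [WC26] or transfer global functional inequalities to particle systems [Wan25]. Work on stationary points in Wasserstein space [LS26, KNS26] concerns the iterate or its particle approximation. We know of no earlier complexity result for self-consistency of the unconditional output law.

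**Prior work on replicability and replica exchange.** An algorithm with limited information has an output law that varies slowly with its input. This principle underlies impossibility results for pseudo-deterministic and list-replicable algorithms [GGR13, CMY23, DPVV23], and we borrow it. Our task does not ask different runs to agree. We show that the nonlinearity of $\mathcal I$ creates the same obstruction, through hysteresis, even when $\mathcal L$ is strictly convex.

Replica exchange goes back to [SW86], and exchange between biasing fields to [SKO00]. That swaps add dissipation is known [CCD⁺19]. We use this dissipation to obtain monotonicity without mixing. Our choice of mixture weights resembles the accuracy certificates of [NOR10].

## 2 Preliminaries

### 2.1 Finite-Rank Functionals

Let $\gamma_d=\mathcal N(0,I_d)$, and let $\mathsf{FI}(\mu\|\pi)=\mathbb E_\mu\|\nabla\log(\mu/\pi)\|^2$, with value $+\infty$ when undefined. We consider

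$$F(\mu)=\int V\,\mathrm d\mu+G(y(\mu)),\qquad y(\mu)=\int\phi\,\mathrm d\mu,\qquad \phi:\mathbb R^d\to\mathbb R^k,$$

and call $k$ the *rank*. The risk of a two-layer network on $k$ data points has this form. Put

$$V_y=V+\langle\nabla G(y),\phi\rangle,\qquad \pi_y\propto e^{-V_y},$$

so that $\pi[\mu]=\pi_{y(\mu)}$.

**Assumption 2.1.** The maps $V,\phi,G$ are $C^1$, and there are $L,D,\Delta\ge1$ such that:

- $\phi$ is $1$-Lipschitz, $\|\phi\|\le D$, and $\nabla G$ is $L$-Lipschitz on $\mathbb R^k$;
- whenever $\|y\|\le D$, the gradient $\nabla V_y$ is $L$-Lipschitz, $\pi_y$ is well defined, and $\mathsf{KL}(\gamma_d\|\pi_y)\le\Delta$.

This implies the smoothness assumption of [OZS26] with $L_1=L_2=L$. If $G$ is convex, then $F$ is linearly convex.

### 2.2 Concepts for Computational Complexity Analysis

**Oracles.** The *gradient oracle* of [OZS26] maps $(\mu,x)$ to $\nabla V_{y(\mu)}(x)$. The *feature oracle* maps $x$ to $(V,\nabla V,\phi,\nabla\phi)(x)$.

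An algorithm knows $d,G,L,D,\Delta$ and has unlimited computation. Each query is a measurable function of its random seed and the earlier answers. The query measure $\mu$ is otherwise arbitrary and need not be finitely supported. The algorithm is not handed the law of its own iterates, which depends on the unknown $F$. Theorem 3.2 treats exact MFLD separately.

**Definition 2.2 (Self-consistent sample).** An output is $\varepsilon^2$-*self-consistent* if its law $\rho$, taken over all randomness of the algorithm, satisfies $\mathcal I(\rho)\le\varepsilon^2$.

For linear $F$ this is the usual Fisher information guarantee. The next proposition, a routine variant of [OZS26, Theorem 3.7], shows that finding a self-consistent law is easy.

**Proposition 2.3.** Under Assumption 2.1, $\mathrm{poly}(d,L,D,\Delta,1/\varepsilon)$ gradient queries suffice to construct a random description of a law $\mu$ with $\mathbb E\,\mathcal I(\mu)\le\varepsilon^2$. Given the description, each exact sample from $\mu$ costs polynomially many queries.

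## 3 Lower Bounds for Self-Consistent Sampling

We treat convex interactions in Section 3.1, time averages in Section 3.2, and nonconvex interactions in Section 3.3. Appendix B contains the proofs.

### 3.1 Convex Interactions

**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following holds for integers $C\le n\le cd$. For every randomized algorithm making at most $e^{cn}$ queries, there is a functional satisfying Assumption 2.1, with $G$ convex and

$$L=C,\qquad D=C\sqrt n,\qquad\Delta=Cn,$$

on which the output law has $\mathcal I(\rho)>cn$. The functional can be taken of rank $1$ if the algorithm uses only the gradient oracle, and of rank $n$ if it uses both oracles.

Take $n=\lfloor cd\rfloor$. The hard instances satisfy $\mathcal I(\gamma_d)=O(d)$, as in the initialization condition of [OZS26]. Thus lowering this bound by a sufficiently large constant factor already takes $e^{\Omega(d)}$ queries. With polynomially many queries per round, it takes $e^{\Omega(d)}$ rounds.

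*Proof Sketch.* The functional has a visible well and a hidden well. A small mass in the hidden well switches on a mean field that destabilizes the visible one. Hence there is an interval of hidden masses that no approximately self-consistent law can have.

On a suitable initial instance, the algorithm never finds the hidden well, so its output lies below this interval. We then tilt $V$ toward the hidden well on one small patch at a time, always choosing a patch that the algorithm rarely queries. Each change moves the output law too little to cross the interval. Eventually every approximately self-consistent law lies above it.

### 3.2 Time Averages of MFLD

**Theorem 3.2.** There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, and let $w$ be any probability measure on $[0,e^{cd}]$. There is a rank-one functional satisfying Assumption 2.1, with $G$ convex, $L=C$, $D=C\sqrt d$ and $\Delta=Cd$, whose MFLD started at $\gamma_d$ satisfies

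$$\frac1T\int_0^T\mathcal I(\mu_t)\,\mathrm dt\le\frac{Cd}{T}\quad\text{for all }T>0,\qquad\text{but}\qquad\mathcal I\Big(\int\mu_t\,w(\mathrm dt)\Big)>cd.$$

With $w$ uniform on $[0,T]$, this rules out any bound $\mathrm{poly}(d,L,\Delta)/T^{p}$, $p>0$, for the time-averaged law. The question in Section 5 of [OZS26] therefore has a negative answer. The choice $w=\delta_T$ gives the same conclusion for the last iterate.

### 3.3 Nonconvex Interactions

**Theorem 3.3.** Let $G:\mathbb R^k\to\mathbb R$ be any nonconvex function with Lipschitz gradient. There are $L,D,\Delta,\alpha,\varepsilon,c>0$, depending only on $G$, such that the following holds for $d\ge2$. Suppose that an algorithm with both oracles returns an $\varepsilon^2$-self-consistent sample whenever $(V,\phi,G)$ satisfies Assumption 2.1 and every $\pi[\mu]$ satisfies $\mathrm{LSI}(\alpha)$. Then its worst-case number of queries is at least

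$$c\Big(\frac{d-1}{4e}\Big)^{(d-1)/2}=d^{(1/2-o(1))d}.$$

## 4 Replica Exchange Method for Convex Interactions

We describe the algorithm in Section 4.1 and state its guarantee in Section 4.2. Appendix C contains the proofs.

### 4.1 Algorithm

The feature oracle lets us simulate a mean field before finding a measure that generates it. We run one replica at every field in a fixed net. The resulting Markov chain is linear, so its time average can be used as in GLD.

Let $y_1,\dots,y_N$ be a deterministic $r$-net of the ball $\{\|y\|\le D\}$, contained in that ball. Put $m_j=\nabla G(y_j)$. For $\mathbf x=(x_1,\dots,x_N)$, define

$$U(\mathbf x)=\sum_jV_{y_j}(x_j),\qquad Z_{ij}(\mathbf x)=\langle m_i-m_j,\phi(x_i)-\phi(x_j)\rangle.$$

For a probability vector $\lambda$ and $g=(g_1,\dots,g_N)\in(\mathbb R^k)^N$, define

$$\Gamma(\lambda;g)=G\Big(\sum_j\lambda_jg_j\Big)-\sum_j\lambda_j\big[G(y_j)+\langle m_j,g_j-y_j\rangle\big].$$

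This function is convex in $\lambda$.

**Algorithm 1** Replica exchange over mean fields

*Input:* the net, a step size $h$, and integers $K,P$.

*Subroutine* Run. Draw $\mathbf X_0\sim\gamma_{Nd}$ and $t\sim\mathrm{Uniform}[0,Kh]$. For $l=0,\dots,K-1$:

1. Set $\mathbf X_{lh+\tau}=\mathbf X_{lh}-\tau\nabla U(\mathbf X_{lh})+\sqrt2(B_{lh+\tau}-B_{lh})$ for $0\le\tau\le h$.
2. At the endpoint, choose a uniform pair $i<j$, and swap replicas $i$ and $j$ with probability $e^{Z_{ij}}/(1+e^{Z_{ij}})$.

Return $\mathbf X_t$.

*Main routine.*

1. Call Run independently $P$ times, and let $\hat g_j$ be the empirical mean of $\phi$ at replica $j$.
2. Let $\hat\lambda$ minimize $\Gamma(\cdot\,;\hat g)$ over the simplex.
3. Draw $J\sim\hat\lambda$, call Run once more independently, and return replica $J$.

### 4.2 Analysis of Algorithm 1

**Theorem 4.1.** Suppose that Assumption 2.1 holds, $G$ is convex, and $0<\varepsilon\le LD$. With the parameters in Appendix C, Algorithm 1 returns an $\varepsilon^2$-self-consistent sample. It uses $N\le(14LD/\varepsilon)^{2k}$ replicas and

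$$O\big(N^5\,d\,\Delta\,L^8D^6(1+\varepsilon^{-10})\big)$$

queries to the feature oracle.

*Proof Sketch.* The initial relative entropy bounds the total dissipation of both kinds of move. The Langevin steps make each replica nearly stationary for its own field. The swaps make the mean feature nearly a monotone decreasing function of the field, even if no replica has mixed. Monotonicity forces every $\lambda$ with small $\Gamma$ to concentrate near one self-consistent field. Since $\Gamma$ is convex, this remains true after averaging over the randomness of $\hat\lambda$.

**Corollary 4.2.** Fix $G:\mathbb R^k\to\mathbb R$ with Lipschitz gradient, and allow both oracles. Self-consistent sampling under Assumption 2.1 has query complexity $\mathrm{poly}(d,L,D,\Delta,1/\varepsilon)$ if and only if $G$ is convex.

This is immediate from Theorems 3.3 and 4.1.

**Remark 4.3 (Dependence on the rank).** For the parameters of Theorem 3.1 with $n=k$, $d=\Theta(k)$ and $\varepsilon^2=ck$, we have $LD/\varepsilon=O(1)$. The upper and lower bounds then show that the query complexity is $e^{\Theta(k)}$.

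## 5 Conclusion and Discussion

The polynomial Fisher information guarantee for GLD does not extend to the output law of mean-field samplers. With access to the features, it is recovered for convex interactions of fixed rank, and neither condition can be dropped.

Our lower bounds concern the unconditional law. Workers who share the description in Proposition 2.3 avoid them, and we have not determined how much shared randomness is needed in general. The exponents in Theorem 4.1 are not optimized. Algorithm 1 also uses a number of rounds exponential in $k$, and we do not know whether this cost can be moved entirely into the queries per round.

## A Useful Facts

**Lemma A.1 (Standard inequalities).**

1. $\mathsf{FI}(\cdot\|\pi)$ is convex. For a product reference measure, the Fisher information of a marginal is at most the contribution of its coordinates to the joint Fisher information.
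2. $\mathsf{KL}(\rho\|\gamma_d)\le\frac12\mathsf{FI}(\rho\|\gamma_d)$. The inequality $\mathrm{LSI}(\alpha)$, namely $\mathsf{KL}\le\mathsf{FI}/(2\alpha)$, is preserved under a bounded perturbation of the log-density, with a loss depending only on the bound [HS87].
3. $\mathbb E_\rho Z\le\mathsf{KL}(\rho\|\pi)+\log\mathbb E_\pi e^Z$ for bounded $Z$. In particular, $\rho(E)\log(1/\pi(E))\le\mathsf{KL}(\rho\|\pi)+\log2$.
4. Let $\pi\propto e^{-V}$, and let $\xi$ be a bounded $C^1$ vector field such that $\langle\nabla V,\xi\rangle-\operatorname{div}\xi$ is bounded. Integration by parts and Cauchy–Schwarz give
$$\big|\mathbb E_\rho[\langle\nabla V,\xi\rangle-\operatorname{div}\xi]\big|\le\sup\|\xi\|\sqrt{\mathsf{FI}(\rho\|\pi)}.$$

**Lemma A.2 ([OZS26, Lemmas B.1 and B.8], after [CEL⁺22, BCE⁺22]).** If $\nabla V$ is $L$-Lipschitz and $\pi\propto e^{-V}$, then $\mathbb E_\mu\|\nabla V\|^2\le\mathsf{FI}(\mu\|\pi)+2Ld$. Moreover, let $X_t=X_0-tg_0+\sqrt2B_t$, with $B$ independent of $(X_0,g_0)$. Its law satisfies

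$$\partial_t\mathcal L(\mu_t)\le-\tfrac34\mathcal I(\mu_t)+\mathbb E\|\nabla V_{y(\mu_t)}(X_t)-g_0\|^2.$$

The proofs of these two statements do not use convexity of $F$.

**Lemma A.3 (One step).** In Lemma A.2, take $g_0=\nabla V_{\hat y}(X_0)$ with $\hat y$ deterministic and $\|\hat y\|\le D$. Let $\zeta=\|\hat y-y(\mu_0)\|$. For $0<t\le h\le1/(20L)$,

$$\partial_t\mathcal L(\mu_t)\le-\tfrac12\mathcal I(\mu_t)+19L^2dh+3L^2\zeta^2,\qquad\mathbb E\|g_0\|^2\le3\mathcal I(\mu_t)+6Ld+6L^2\zeta^2.$$

*Proof.* Let $E$ be the error term in Lemma A.2, and let $I=\mathcal I(\mu_t)$. The Lipschitz assumptions and Lemma A.2 give

$$E\le8L^2\big(t^2\mathbb E\|g_0\|^2+2dt\big)+2L^2\zeta^2,\qquad\mathbb E\|g_0\|^2\le2E+2I+4Ld.$$

Substitute the second bound into the first and use $16L^2h^2\le1/25$. This gives $E\le I/24+19L^2dh+3L^2\zeta^2$, and both claims follow. □

*Proof of Proposition 2.3.* Start from $\mu_0=\gamma_d$. At stage $l<K$, draw $P$ fresh samples from $\mu_{lh}$ by replaying the preceding $l$ steps. Store their empirical measure $\hat\mu_l$. Define the next step as in Lemma A.3 with $\hat y=y(\hat\mu_l)$, using gradient queries at $\hat\mu_l$.

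All laws here are those of a fresh trajectory, conditional on the stored measures. The description consists of these measures and a uniform time $t\in[0,Kh]$. It costs at most $PK^2$ queries, and each sample from $\mu_t$ costs at most $K$.

At every stage, $\mathbb E\zeta^2\le D^2/P$. Expanding $G$ around $y(\gamma_d)$ gives $\mathcal L(\gamma_d)-\inf\mathcal L\le\Delta+2LD^2$. Integrating Lemma A.3 yields

$$\mathbb E\,\mathcal I(\mu_t)\le\frac{2(\Delta+2LD^2)}{Kh}+38L^2dh+\frac{6L^2D^2}{P}.$$

This is at most $\varepsilon^2$ for polynomial $K$, $P$ and $1/h$. □

## B Missing Proofs in Section 3

### B.1 A Chain of Nearly Indistinguishable Instances

Write $x=(u,z)$ with $z\in\mathbb R^{n'}$, and fix $R>0$. For a finite set $S\subset\mathbb R^{n'}$, define the *mask*

$$\chi_S(z)=\sup_{z'}\Big\{\min\Big(1,\frac{\mathrm{dist}(z',S)^2}{R^2}\Big)-\frac{2\|z-z'\|^2}{R^2}\Big\}.$$

This is a Lasry–Lions regularization [LL86]. Its smoothness does not deteriorate as $S$ grows.

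**Lemma B.1.** The mask is nonincreasing in $S$, with $\chi_\emptyset=1$ and $0\le\chi_S\le\min\{1,2\,\mathrm{dist}(\cdot,S)^2/R^2\}$. Its gradient is $4/R^2$-Lipschitz and has norm at most $2/R$. If $\|z-p\|\ge2R$, then $\chi_{S\cup\{p\}}=\chi_S$ in a neighborhood of $z$.

*Proof.* Rescale to $R=1$. The first claims follow from the definition and the identity $\sup_{z'}\{\|z'-p\|^2-2\|z-z'\|^2\}=2\|z-p\|^2$.

The function $\chi_S+2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Also,

$$\chi_S(z)-2\|z\|^2=\sup_{z'}\Big\{\big[\min(1,\mathrm{dist}(z',S)^2)-\|z'\|^2\big]-\|z'-2z\|^2\Big\}.$$

The bracket is a minimum of concave functions. The expression in braces is therefore jointly concave, and so its supremum is concave in $z$. Hence $\nabla\chi_S$ exists and is $4$-Lipschitz. Since $0\le\chi_S\le1$, this gives $\|\nabla\chi_S\|\le2$.

Finally, the supremum defining $\chi_S$ can be restricted to $\|z'-z\|\le1/\sqrt2$. Points of $S$ at distance more than $1+1/\sqrt2$ from $z$ thus have no effect. □

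**Lemma B.2 (Chain lemma).** Let $(F_S)$ be a family in which $\phi$ and $G$ are fixed, and $V(u,z)$ depends on $S$ only through $\chi_S(z)$. Let an algorithm make at most $Q$ queries to the two oracles, and let $\rho_S$ be its output law on $F_S$. For $\tau,\eta\in(0,1)$, there are finite sets $\emptyset=S_0\subset\dots\subset S_J$ such that

$$\mathsf{TV}(\rho_{S_j},\rho_{S_{j+1}})\le\tau,\qquad\gamma_{n'}(\chi_{S_J}>\eta)\le\frac{2Q\omega}{\tau},\qquad\text{where }\omega=\Big(\frac{4eR^2}{n'}\Big)^{n'/2}.$$

*Proof.* Bounding the Gaussian density by its maximum shows that every ball of radius $2R$ has $\gamma_{n'}$-measure at most $\omega$.

Given $S$, let $\beta_S(p)$ be the probability that the algorithm on $F_S$ queries a point with $\|z-p\|<2R$. Fubini's theorem gives $\int\beta_S\,\mathrm d\gamma_{n'}\le Q\omega$. Hence $\gamma_{n'}(\beta_S>\tau)\le Q\omega/\tau$.

Run the algorithm with the same seed on $F_S$ and $F_{S\cup\{p\}}$. The two runs agree until such a query occurs. This holds for arbitrary query measures, since $\phi$ and $G$ are unchanged. Thus $\mathsf{TV}(\rho_S,\rho_{S\cup\{p\}})\le\beta_S(p)$.

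Fix a ball $\mathcal B$ with $\gamma_{n'}(\mathcal B^c)\le Q\omega/\tau$. As long as $\gamma_{n'}(\chi_S>\eta)>2Q\omega/\tau$, there is $p\in\mathcal B$ with $\chi_S(p)>\eta$ and $\beta_S(p)\le\tau$. Add it to $S$. By Lemma B.1, the added points are $R\sqrt{\eta/2}$-separated. They lie in a bounded set, so the process stops. □

### B.2 The Convex Hard Family

Let $\nu\propto e^{-t^2/2+\tanh t}$ on $\mathbb R$, and define $a\in(0,1/4)$ by $4a=\mathbb E_\nu\tanh$. Put $M=8/a$. Fix two smooth functions:

- a nondecreasing $f:\mathbb R\to[0,1]$ with $f=0$ on $(-\infty,a]$ and $f=1$ on $[2a,\infty)$;
- an even convex $\ell$ with $\ell'=0$ on $[-2,2]$ and $\ell'=1$ on $[3,\infty)$.

Let $x=(u,z)\in\mathbb R^n\times\mathbb R^{n'}$. The function $\chi(z)$ will be either a constant in $[0,1]$, or a mask $\chi_S$ with $n'\ge n$ and $R^2=n'/(4e^3)$. For $v\in\{\pm1\}^n$, with $\tanh$ applied coordinatewise, define

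$$s(u)=\tfrac1n\langle v,\tanh u\rangle,\qquad q(\mu)=\mathbb E_\mu f(s(u)).$$

We think of $q(\mu)$ as the mass in the hidden well. The rank-$n$ instance is

$$V(x)=\tfrac12\|x\|^2-nMf(s)-2n(1-\chi(z))s,\qquad\phi(x)=\tanh u-Mf(s)\,v,\qquad G(y)=\sum_i\ell(y_i).$$

The rank-one instance has the same $V$, the feature $\langle v,\phi\rangle/\sqrt n$, and the outer function $y\mapsto n\ell(y/\sqrt n)$. In both cases the outer function is convex and independent of $v$, and

$$V_{y(\mu)}=\tfrac12\|x\|^2+\langle m,\tanh u\rangle-M(n+\langle m,v\rangle)f(s)-2n(1-\chi)s\tag{1}$$

for a vector $m\in[-1,1]^n$. Explicitly, $m_i=\ell'(\mathbb E_\mu\tanh u_i-Mq(\mu)v_i)$ in the first case, and $m=\ell'(\mathbb E_\mu s-Mq(\mu))\,v$ in the second. Consequently,

$$q(\mu)\le a/8\ \Longrightarrow\ m=0,\qquad\qquad q(\mu)\ge a/2\ \Longrightarrow\ m=-v.\tag{2}$$

The functions $s$, $f(s)$ and $\chi$ are bounded by $1$. Their gradients have norm $O(n^{-1/2})$ and are $O(1/n)$-Lipschitz. Hence, for every $y$, the function $V_y-\frac12\|x\|^2$ is $O(n)$, and its gradient is $O(\sqrt n)$ and $O(1)$-Lipschitz. The features are $O(\sqrt n)$ and $O(1)$-Lipschitz.

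Dividing the features by an absolute constant and rescaling the argument of $G$ leaves $F$ unchanged. After this normalization, Assumption 2.1 holds with $L=O(1)$, $D=O(\sqrt n)$ and $\Delta=O(n)$. Also $\mathcal I(\gamma_d)=O(n)$.

**Lemma B.3 (Forbidden interval).** There are absolute constants $c_0\in(0,a^2/4]$ and $\eta\in(0,1)$ with the following property. Suppose that $\mathcal I(\rho)\le c_0n$. If $q(\rho)\ge a/2$ or $\mathbb E_\rho\chi\le2\eta$, then $q(\rho)\ge a$. In particular, $q(\rho)\notin[a/2,a)$.

*Proof.* We use the solution of Stein's equation [Ste86] for $\nu$,

$$\psi(t)=\frac1{\nu(t)}\int_t^\infty(\tanh t'-4a)\,\nu(t')\,\mathrm dt',\qquad(t-\tanh't)\psi(t)-\psi'(t)=\tanh t-4a.$$

Since $\tanh-4a$ is increasing and has $\nu$-mean zero, $\psi\ge0$. Gaussian tail bounds give $\psi(t)=O(1/(1+|t|))$. Let $A=\max(1,\sup\psi)$.

By (1), $\partial_{u_i}V_{y(\rho)}=u_i-v_ib_i(x)\tanh'u_i$, where

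$$b_i=-m_iv_i+M\big(1+\langle m,v\rangle/n\big)f'(s)+2(1-\chi).$$

The middle term is nonnegative, so $b_i\ge1-2\chi$ always. If $q(\rho)\ge a/2$, then (2) gives $b_i\ge1$.

Take the vector field with $u_i$-component $\xi_i=v_i\psi(v_iu_i)$ and zero $z$-components. Stein's equation gives

$$\langle\nabla V_{y(\rho)},\xi\rangle-\operatorname{div}\xi=n(s-4a)-\sum_i(b_i-1)\,\psi(v_iu_i)\tanh'u_i.$$

By Lemma A.1(4),

$$\mathbb E_\rho s\ge4a-A\,\mathbb E_\rho\max_i(1-b_i)_+-A\sqrt{\mathcal I(\rho)/n}.$$

Set $c_0=a^2/(4A^2)$ and $\eta=a/(8A)$. Under either hypothesis, each of the last two terms is at most $a/2$, so $\mathbb E_\rho s\ge3a$. Since $s\le2a+f(s)$, we get $q(\rho)\ge a$. □

### B.3 Proof of Theorem 3.1

Let $n'=d-n$. We take $n$ and $n'/n$ larger than suitable absolute constants. Suppose that an algorithm makes at most $Q=e^{c_0n}$ queries and achieves $\mathcal I\le c_0n$ for every $v$ and $S$. Use the rank-one family if it has only the gradient oracle, and the rank-$n$ family otherwise.

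*Step 1: the initial instance.* Let $S=\emptyset$, and draw $v$ uniformly. For fixed $u$, Hoeffding's inequality gives $\mathbb P(s(u)>a)\le\delta_n:=e^{-na^2/2}$. For fixed $\mu$, Markov's inequality then gives $\mathbb P(q(\mu)>a/8)\le M\delta_n$.

Outside these two events, (1) and (2) show that the gradient oracle returns $x$. For the rank-$n$ family, the feature oracle returns the values and derivatives of $\frac12\|x\|^2$ and $\tanh u$. None of these answers depends on $v$.

Run the algorithm for at most $Q$ queries against these fixed answers. Its queries and output are then independent of $v$. By a union bound, the true run differs from this run with probability at most $(M+1)Q\delta_n$. Therefore

$$\mathbb E_v\,q(\rho_\emptyset)\le\big((M+1)Q+1\big)\delta_n<a/2.$$

Fix a vector $v$ with $q(\rho_\emptyset)<a/2$.

*Step 2: the chain.* Apply Lemma B.2 with $\tau=a/2$ and the constant $\eta$ of Lemma B.3. Consecutive values of $q(\rho_{S_j})$ differ by at most $a/2$, and none lies in $[a/2,a)$. By induction, the last output law $\rho=\rho_{S_J}$ has $q(\rho)<a/2$.

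*Step 3: the final instance.* Here $\omega=e^{-n'}$, so

$$\gamma_{n'}(\chi_{S_J}>\eta)\le4Qe^{-n'}/a\le e^{-n'/2}.$$

By (1) and Lemma B.1, $\|\nabla_zV_{y(\rho)}-z\|^2\le(4n/R)^2=64e^3n^2/n'\le n$. Let $\rho^z$ be the $z$-marginal of $\rho$. Lemma A.1(1)–(2) give

$$\mathsf{KL}(\rho^z\|\gamma_{n'})\le\tfrac12\mathbb E_\rho\|\nabla_z\log\rho+z\|^2\le\mathcal I(\rho)+n\le2n.$$

By Lemma A.1(3), $\rho(\chi_{S_J}>\eta)\le6n/n'\le\eta$. Thus $\mathbb E_\rho\chi_{S_J}\le2\eta$, and Lemma B.3 gives $q(\rho)\ge a$. This contradicts Step 2. □

### B.4 Proof of Theorem 3.2

Use the rank-one family with $n=d$, no $z$ variable, any fixed $v$, and a constant $\chi=\theta\in[0,1]$. Let $\mu_t^\theta$ be its MFLD, and let $\bar\mu^\theta=\int\mu^\theta_t\,w(\mathrm dt)$.

Convexity of $G$ gives $\mathcal L(\gamma_d)-\inf\mathcal L\le\Delta$. Together with $\partial_t\mathcal L(\mu_t)=-\mathcal I(\mu_t)$, this proves the first inequality for every $\theta$.

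Put $T_0=e^{na^2/32}$. We first show that $q(\mu^1_t)\le a/8$ for $t\le T_0$. Let $Y_t$ be the stationary Ornstein–Uhlenbeck process, with generator $\mathcal A$. Let $\sigma$ be its first time in $\{s\ge a\}$. The function $\Psi=f(2s)$ equals $1$ on that set, and

$$\Psi+|\mathcal A\Psi|\le C\big(1+\|u\|/\sqrt n\big)\mathbf 1\{s>a/2\}.$$

Hoeffding's inequality gives $\gamma_n(s>a/2)\le e^{-na^2/8}$. By Dynkin's formula, stationarity and Cauchy–Schwarz, for large $n$,

$$\mathbb P(\sigma\le T_0)\le\mathbb E\Psi(Y_{T_0\wedge\sigma})\le\mathbb E_{\gamma_n}\Psi+T_0\,\mathbb E_{\gamma_n}|\mathcal A\Psi|\le C'(1+T_0)e^{-na^2/16}\le a/8.$$

For $\theta=1$, the linear Langevin diffusion with potential $V$ agrees with $Y$ until time $\sigma$. Its law therefore has $q\le a/8$ up to time $T_0$. By (2), it solves the McKean–Vlasov equation on $[0,T_0]$. Uniqueness for Lipschitz coefficients identifies its law with $\mu_t^1$.

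Now let $w$ be supported on $[0,T_0]$, and suppose that $\mathcal I(\bar\mu^\theta)\le c_0n$ for all $\theta$. We have $q(\bar\mu^1)\le a/8$, while Lemma B.3 gives $q(\bar\mu^0)\ge a$. The drift is Lipschitz in the position, the law and $\theta$. Synchronous coupling and Grönwall's inequality thus show that $\theta\mapsto q(\bar\mu^\theta)$ is continuous. It takes a value in $[a/2,a)$, contradicting Lemma B.3. □

### B.5 Proof of Theorem 3.3

*The family.* Since $\nabla G$ is not monotone, there are $y_0\in\mathbb R^k$, a unit vector $v$, and $r>0$ such that $p(t)=-\langle\nabla G(y_0+tv),v\rangle$ satisfies $p(r)>p(-r)$. Put $\bar p=(p(r)+p(-r))/2$ and $\kappa(t)=p(t)-\bar p$. Choose $\kappa_0>0$ and $\delta\in(0,r)$ so that

$$\kappa\ge\kappa_0\ \text{ on }[r-\delta,r+\delta],\qquad\kappa\le-\kappa_0\ \text{ on }[-r-\delta,-r+\delta].$$

Let $W(u)=b\sin(u/b)$, and let $\mathbb E_0$ denote expectation over $u\sim\mathcal N(0,b^2)$. Choose $b$ so large that $\mathbb E_0[W\tanh(\kappa_0W)]>4r$. Put $\beta=\kappa_0+\max_{|t|\le b}|\kappa(t)|$.

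On $\mathbb R\times\mathbb R^{d-1}$, with masks of radius $R=1$, define $\phi(u,z)=y_0+W(u)v$ and

$$V(u,z)=\frac{u^2}{2b^2}+\frac{\|z\|^2}2+\bar pW-\log\Big(\chi_S(z)e^{\beta W}+(1-\chi_S(z))e^{-\beta W}\Big).$$

The logarithm is a smooth function of $(W,\chi_S)\in[-b,b]\times[0,1]$. By Lemmas B.1 and A.1(2), Assumption 2.1 and a uniform $\mathrm{LSI}(\alpha)$ hold, with constants depending only on $G$.

*Self-consistency.* Put $\theta=\mathbb E_{\gamma_{d-1}}\chi_S$ and $t=\mathbb E_\rho W$. Integrating out $z$ shows that the mean of $W$ under $\pi[\rho]$ is $H(\theta,\kappa(t))$, where

$$H(\theta,\kappa)=\frac{\mathbb E_0\big[W(\theta e^{\beta W}+(1-\theta)e^{-\beta W})e^{\kappa W}\big]}{\mathbb E_0\big[(\theta e^{\beta W}+(1-\theta)e^{-\beta W})e^{\kappa W}\big]}.$$

Set $\varepsilon=r\sqrt\alpha/b$. The LSI and Pinsker's inequality give

$$\mathcal I(\rho)\le\varepsilon^2\ \Longrightarrow\ |t-H(\theta,\kappa(t))|\le r.\tag{3}$$

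The function $H$ is continuous and satisfies $H(1-\theta,-\kappa)=-H(\theta,\kappa)$. It increases in $\kappa$, since the derivative is a variance. It increases in $\theta$, since increasing $\theta$ moves weight from the tilt $\kappa-\beta$ to the tilt $\kappa+\beta$.

By symmetry of $W$, the values $H(1/2,\kappa_0)$ and $H(1,\kappa_0-\beta)$ are weighted means of $W\tanh(\kappa_0W)$. The weights are $\cosh(\beta W)\cosh(\kappa_0W)$ and $\cosh(\kappa_0W)$, respectively. All these functions increase with $|W|$, so both means exceed $4r$ by Chebyshev's association inequality.

Monotonicity, compactness and (3) now give an $\eta\in(0,1/2)$ such that every $\varepsilon^2$-self-consistent law has the following properties:

- If $\theta\ge1-\eta$, then $t\ge3r$. If $\theta\le\eta$, then $t\le-3r$.
- If $\theta\ge1/2$, then $t\notin[r-\delta,r+\delta]$. If $\theta\le1/2$, then $t\notin[-r-\delta,-r+\delta]$.

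*The chain.* Let $\tau=\delta/b$ and $\omega=(4e/(d-1))^{(d-1)/2}$. Suppose that a correct algorithm makes at most $Q=\eta\tau/(4\omega)$ queries. Apply Lemma B.2 with threshold $\eta/2$. The resulting values $\theta_j$ are nonincreasing, with $\theta_0=1$ and $\theta_J\le\eta$. The output means satisfy $|t_{j+1}-t_j|\le2b\tau=2\delta$.

Let $j$ be the last index with $\theta_j\ge1/2$. Forward induction from $t_0\ge3r$ gives $t_j>r+\delta$. Backward induction from $t_J\le-3r$ gives $t_{j+1}<-r-\delta$. This contradicts $|t_{j+1}-t_j|\le2\delta$. □

## C Missing Proofs in Section 4

Let $\bar\varepsilon=\min(\varepsilon,1)$ and $\kappa=\varepsilon^2/(16L)$. Take $r=\kappa/(6LD)$ and a net of size

$$2\le N\le(1+2D/r)^k\le(14LD/\varepsilon)^{2k}.$$

The remaining parameters are

$$h=\frac{10^{-4}\,\bar\varepsilon^4}{L^4D^2N^2d},\qquad K=\Big\lceil\frac{16N\Delta}{h\bar\varepsilon^2}\Big\rceil,\qquad P=\Big\lceil\frac{16L^2D^4N}{\kappa^2}\Big\rceil.$$

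Write $\Pi=\bigotimes_j\pi_{y_j}\propto e^{-U}$.

### C.1 Stationarity and Monotonicity of the Replicas

**Lemma C.1.** Let $\mathsf{KL}(\rho\|\Pi)<\infty$, and let $\rho'$ result from $\rho$ by the swap rule for a fixed pair $i,j$. Then

$$\mathsf{KL}(\rho\|\Pi)-\mathsf{KL}(\rho'\|\Pi)\ge(\mathbb E_\rho Z_{ij})_+.$$

*Proof.* Let $\mathbf x^{ij}$ be the swapped configuration. Since $\Pi(\mathbf x^{ij})=e^{Z_{ij}(\mathbf x)}\Pi(\mathbf x)$,

$$\rho'(\mathbf x)=\Pi(\mathbf x)\,\frac{\rho(\mathbf x)+\rho(\mathbf x^{ij})}{\Pi(\mathbf x)+\Pi(\mathbf x^{ij})}.$$

Thus $\rho'/\Pi$ is invariant under the swap, and $\rho,\rho'$ agree on invariant functions. The decrease in relative entropy therefore equals $\mathsf{KL}(\rho\|\rho')\ge0$. Also $\mathbb E_{\rho'}e^{Z_{ij}}=\int\rho'(\mathbf x^{ij})\,\mathrm d\mathbf x=1$. Now apply Lemma A.1(3). □

**Lemma C.2.** Let $\nu_j$ be the law of replica $j$ in the output of Run, and let $g_j=y(\nu_j)$. For all $i,j$,

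$$\mathsf{FI}(\nu_j\|\pi_{y_j})\le\varepsilon^2/4,\qquad\langle m_i-m_j,g_i-g_j\rangle\le\kappa.$$

*Proof.* Let $I_t=\mathsf{FI}(\mathrm{Law}(\mathbf X_t)\|\Pi)$. Let $z_l\ge0$ be the largest value of $\mathbb EZ_{ij}$ just before the swap in step $l$, with $i=j$ allowed. By Lemma C.1 and convexity of relative entropy, that swap decreases relative entropy by at least $2z_l/N^2$.

Apply Lemma A.3 to the linear functional with potential $U$, in dimension $Nd$ and with $\zeta=0$. Summing over the steps gives

$$\frac12\int_0^{Kh}I_t\,\mathrm dt+\frac2{N^2}\sum_lz_l\le N\Delta+19L^2NdKh^2\le\frac{Kh\,\bar\varepsilon^2}8.$$

The time average of $I_t$ is thus at most $\bar\varepsilon^2/4$, and Lemma A.1(1) proves the first claim. We also obtain $K^{-1}\sum_lz_l\le N^2h$.

Let $\mathbf X'$ be the endpoint, before the swap, of the step containing the output time $t$. Average the second inequality of Lemma A.3 over $t$ to get

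$$\mathbb E\|\mathbf X'-\mathbf X_t\|^2\le h^2\big(\tfrac34\bar\varepsilon^2+6LNd\big)+2Ndh\le3Ndh.$$

Since $\|m_i-m_j\|\le2LD$, the function $Z_{ij}$ is $3LD$-Lipschitz. Hence

$$\langle m_i-m_j,g_i-g_j\rangle=\mathbb EZ_{ij}(\mathbf X_t)\le N^2h+6LD\sqrt{Ndh}\le0.0601\,\bar\varepsilon^2/L\le\kappa.\qquad\square$$

### C.2 Proof of Theorem 4.1

Write $\mathsf B(y,y')=G(y)-G(y')-\langle\nabla G(y'),y-y'\rangle$. For convex $G$ with $L$-Lipschitz gradient, we have the standard bounds

$$\tfrac1{2L}\|\nabla G(y)-\nabla G(y')\|^2\le\mathsf B(y,y')\le\tfrac L2\|y-y'\|^2.\tag{4}$$

*Step 1: the empirical value of $\Gamma$ is small.* Let $y=\sum_j\hat\lambda_j\hat g_j$. Since $\|y\|\le D$, there is a $j$ with $\|y-y_j\|\le r$. At the minimizer $\hat\lambda$, the derivative of $\Gamma$ toward the $j$-th vertex of the simplex is nonnegative. Rearranging this condition gives

$$\Gamma(\hat\lambda;\hat g)\le\mathsf B(y,y_j)+\langle\nabla G(y)-m_j,\hat g_j-y\rangle\le\tfrac L2r^2+2LDr\le\kappa/2.$$

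*Step 2: averaging over the algorithm.* On the product of balls of radius $D$, the gradient of $\Gamma$ in $g_j$ has norm at most $2LD\lambda_j$. Also, $\mathbb E\max_j\|\hat g_j-g_j\|\le D\sqrt{N/P}$. Put $\lambda=\mathbb E\hat\lambda$. By Jensen's inequality,

$$\Gamma(\lambda;g)\le\mathbb E\,\Gamma(\hat\lambda;g)\le\kappa/2+2LD^2\sqrt{N/P}\le\kappa.$$

The final call to Run is independent of $J$. The unconditional output law is therefore $\rho=\sum_j\lambda_j\nu_j$, and $\bar g:=y(\rho)=\sum_j\lambda_jg_j$.

*Step 3: the fields concentrate.* Expanding the definitions and using Lemma C.2,

$$\sum_j\lambda_j\mathsf B(\bar g,y_j)=\Gamma(\lambda;g)+\frac12\sum_{i,j}\lambda_i\lambda_j\langle m_i-m_j,g_i-g_j\rangle\le\frac{3\kappa}2.$$

By (4), $\sum_j\lambda_j\|\nabla G(\bar g)-m_j\|^2\le3L\kappa$. Since $\phi$ is $1$-Lipschitz, convexity of the Fisher information and Lemma C.2 give

$$\mathcal I(\rho)\le\sum_j\lambda_j\mathsf{FI}(\nu_j\|\pi_{\bar g})\le2\sum_j\lambda_j\Big(\mathsf{FI}(\nu_j\|\pi_{y_j})+\|\nabla G(\bar g)-m_j\|^2\Big)\le\frac{\varepsilon^2}2+6L\kappa<\varepsilon^2.$$

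The algorithm makes $O(PKN)$ queries. Substituting the parameters gives the stated bound. □
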